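\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\pmo}{\{\pm1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\pred}{pred}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{The price of obfuscating a quantum random access code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum random access code (QRAC) stores $n$ bits in $m$ qubits so that any one of them can be read with success probability $\geq p$. Lin and de Wolf showed that a single measurement can guess all the bits at once, but their guarantee squares the bias. Which codes really force such a loss? We show that a code must pay for it with extra information, and we determine the price. Suppose the bits of a uniformly random string can be read separately with optimal average bias $\lambda>0$, and jointly with optimal average bias $\mu$. Then the Holevo information of the code is at least
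\[
n\,\frac{\mu^2}{\lambda^2}\left(1-H\Big(\frac12+\frac{\lambda^2}{2\mu}\Big)\right).
\]
This strengthens Nayak's lower bound, and equality is attained on a dense subset of the possible range $\lambda^2\leq\mu\leq\lambda$. It follows that for fixed $p>1/2$, every QRAC within $\delta n$ qubits of Nayak's bound has a measurement that recovers an expected $(p-O(\delta))$-fraction of the bits of a uniformly random string. For small bias we find a threshold in the length: $m\leq(1-\varepsilon)\lambda^2n$ forces $\mu=\Omega_\varepsilon(\lambda)$, whereas there are codes with $\lambda\to0$, $m\leq1.39\,\lambda^2n$ and $\mu=O(\lambda^2)$.
\end{abstract}

\section{Introduction}

\subsection{Reading one bit and reading all bits}

An $(n,m,p)$-\emph{quantum random access code}~\cite{ANTV} assigns an $m$-qubit state $\rho_x$ to each $x\in\pmo^n$. For every $i\in[n]$ it comes with a measurement that outputs $x_i$ with probability $\geq p$, whatever $x$ is. The measurements for different $i$ may be incompatible, so reading all bits can be harder than reading one. The following quantities let us compare the two tasks.

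\begin{definition}
A \emph{code} is a map $x\mapsto\rho_x$ from $\pmo^n$ to density matrices of some finite dimension. Let $x$ be uniformly random.
\begin{itemize}
\item The \emph{separate bias} $\lambda$ is the maximum of $\frac1n\sum_i\E[x_iy_i]$, where each $y_i\in\pmo$ is obtained by its own measurement on its own copy of $\rho_x$.
\item The \emph{joint bias} $\mu$ is the same maximum when the whole string $y$ must come from one measurement on one copy of $\rho_x$.
\item The \emph{Holevo information} is $\chi=S(\E\rho_x)-\E S(\rho_x)$, where $S$ is von Neumann entropy in bits.
\end{itemize}
\end{definition}

An $(n,m,p)$-QRAC has $\lambda\geq2p-1$ and $\chi\leq m$. The least expected Hamming distance $d_H(x,y)$ that a measurement can achieve is $(1-\mu)n/2$. Classical codes have $\mu=\lambda$. Borrowing a word from Lin and de Wolf~\cite{LdW}, we think of a code as \emph{obfuscated} to the extent that $\mu$ falls below $\lambda$. For example, the 2-to-1 code $\rho_x=\frac12(I+(x_1Z+x_2X)/\sqrt2)$ has $\lambda=1/\sqrt2$, $\mu=1/2$ and $\chi=1$.

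Two general inequalities are our starting point. Let $H$ be the binary entropy, and write
\[
C(t)=1-H\Big(\frac{1+t}{2}\Big).
\]
Nayak's argument~\cite{Nayak} gives $\chi\geq nC(\lambda)$, and hence $m\geq(1-H(p))n$. Classical codes attain this length up to an additive $O(\log n)$~\cite{ANTV}. Lin and de Wolf proved $\mu\geq\lambda^2$, using bounds on the Pretty Good Measurement (PGM)~\cite{BK,Renes}. In Hamming distance, their guarantee is $2p(1-p)n$, compared with $(1-p)n$ for a classical code.

The first inequality does not involve $\mu$, and the second does not involve the length. So is obfuscation free? Can a QRAC be essentially as short as Nayak's bound allows, and still keep us from reading its bits together as well as we can read them separately?

\subsection{Our results: obfuscation costs information}

It cannot. Our main result relates all three quantities.

\begin{theorem}\label{th:main}
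Every code with $\lambda>0$ satisfies $\lambda^2\leq\mu\leq\lambda$ and
\begin{equation}\label{eq:main}
\chi\;\geq\;n\,\frac{\mu^2}{\lambda^2}\;C\Big(\frac{\lambda^2}{\mu}\Big).
\end{equation}
\end{theorem}

At $\mu=\lambda$ this is Nayak's bound. As $\mu$ decreases, the right-hand side strictly increases, until the argument of $C$ reaches 1 at the Lin--de Wolf value $\mu=\lambda^2$. For the 2-to-1 code, Nayak's bound is about $0.80$, while \eqref{eq:main} gives the true value $\chi=1$. In fact the entire trade-off is tight.

\begin{theorem}\label{th:tight}
For all integers $1\leq k\leq n$ and all $r\in(0,1]$, there is an $(n,\lceil(n+k)/2\rceil,p)$-QRAC with
\[
2p-1=\lambda=r\sqrt{k/n},\qquad\mu=rk/n,\qquad\chi=kC(r).
\]
Thus equality in \eqref{eq:main} is attained, for suitable $n$, whenever $0<\lambda^2\leq\mu\leq\lambda$ and $(\mu/\lambda)^2$ is rational.
\end{theorem}

For codes of nearly optimal length, the Hamming distance $2p(1-p)n$ now improves to nearly its classical value.

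\begin{corollary}\label{cor:rigid}
Suppose an $(n,m,p)$-QRAC with $p>1/2$ has $m\leq(1-H(p)+\delta)n$. Then there is a measurement whose outcome $y$ satisfies, for uniformly random $x$,
\[
\E[d_H(x,y)]\leq\Big(1-p+\frac{3\ln2}{(2p-1)^3}\,\delta\Big)n.
\]
\end{corollary}

The dependence on $\delta$ cannot be better than linear, and the average over $x$ cannot be replaced by a worst case (Section~\ref{sec:tight}).

The distinction between $\lambda$ and $\lambda^2$ matters most when $\lambda$ is small. There Holevo information is a weak constraint: with $r$ and $k/n$ both small, Theorem~\ref{th:tight} gives $\mu=o(\lambda)$ with $\chi=(1+o(1))nC(\lambda)$. The number of \emph{qubits} turns out to be a stronger constraint.

\begin{theorem}\label{th:threshold}
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ such that every code on $m\leq(1-\varepsilon)\lambda^2n$ qubits has $\mu\geq c_\varepsilon\lambda$.
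\item[(b)] There is a sequence of $(n,m,p)$-QRACs with $\lambda\to0$, $2p-1=(1-o(1))\lambda$,
\[
m=\Big(\frac{9\pi^2}{64}+o(1)\Big)\lambda^2n\qquad\text{and}\qquad\mu\leq\Big(\frac{3\pi}{8}+o(1)\Big)\lambda^2.
\]
\end{enumerate}
\end{theorem}

For small bias, Nayak's bound is about $0.72\,\lambda^2n$. So a code that is at most $38\%$ longer than this bound loses only a constant factor under joint decoding, while a code that is $93\%$ longer can suffer the full quadratic loss.

The idea behind Theorem~\ref{th:main} is a dichotomy. Consider a coherent version of the PGM, which writes its guess for each $x_i$ into a separate qubit. If this does little damage to the code state, then we can repeat it and combine the guesses, so $\mu$ is large (Section~\ref{sec:repeat}). If it does much damage, then the states of neighboring strings are far apart in relative entropy. Integrating this statement over noisy versions of the code shows that $\chi$ is large (Section~\ref{sec:lb}). Section~\ref{sec:tight} constructs the matching codes, and Section~\ref{sec:small} proves Theorem~\ref{th:threshold}.

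The closest earlier work is~\cite{LdW}, which derives a weaker form of Nayak's bound from joint decoding. Tan and Jafar~\cite{TJ} used its PGM bound to find the optimal success probability for $m\in\{n-1,n-2\}$, and Suzuki~\cite{Suzuki} studied the rigidity of optimal codes with $m=n-1$. Those results concern $p$ tending to 1. Carmeli, Heinosaari and Toigo~\cite{CHT} showed that incompatible measurements are needed to outperform classical codes; Corollary~\ref{cor:rigid} says that compatible ones are almost enough near the entropy bound. The line $m=\lambda^2n$ in Theorem~\ref{th:threshold} is the ``square-root bound'', which holds for $m\leq2$~\cite{MS} but is violated by long classical codes (see~\cite{Liu}). Part (a) shows that \emph{every} code that violates it by a constant factor behaves classically, up to a constant factor in the bias.

Variants of the PGM have recently been boosted in the many-copy setting of shadow tomography~\cite{JHL,GPSTW}; here we have only one copy. Our rule for combining guesses is inspired by Dolinar's adaptive receiver~\cite{Dolinar}. Integrating entropy along a noise process is the standard method of de Bruijn's identity, and we expand pairs of states in their two eigenbases as in~\cite{NS}.

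\section{Preliminaries}

Expectations over $x\in\pmo^n$ and $i\in[n]$ are uniform, and $x^i$ is $x$ with its $i$th bit flipped. We label the basis states of a qubit by their $Z$-eigenvalues, so $Z_i\ket x=x_i\ket x$ and $X_i\ket x=\ket{x^i}$. We use $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for Schatten norms.

\subsection{Measurements from decompositions}

Given a code, let $\rho=\E\rho_x$ and $D_i=\E[x_i\rho_x]$. We restrict to the support of $\rho$, so that $\rho$ is invertible. Define
\[
\Gamma(A)=2\int_0^\infty e^{-t\rho}Ae^{-t\rho}\,dt.
\]
This is the solution of $\rho\,\Gamma(A)+\Gamma(A)\rho=2A$, familiar from Helstrom's symmetric logarithmic derivative. The map $\Gamma$ preserves positivity, and for Hermitian $A,B$ we have
\begin{equation}\label{eq:gamma}
\Gamma(\rho)=I,\qquad\Tr(B\,\Gamma(A))=\Tr(\Gamma(B)A),\qquad\operatorname{Re}\Tr(\rho B\,\Gamma(A))=\Tr(BA).
\end{equation}
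A \emph{decomposition} of $\rho$ is a finite family of positive semidefinite matrices $\sigma_w$ with sum $\rho$. Each decomposition gives a POVM $\{\Gamma(\sigma_w)\}$, with $\Tr(\rho\,\Gamma(\sigma_w))=\Tr\sigma_w$.\footnote{The PGM would use $\rho^{-1/2}\sigma_w\rho^{-1/2}$. The two agree when $\rho$ is maximally mixed, and $\Gamma$ is better suited to our inner product.}

A \emph{tuple} is a list $R=(R_1,\ldots,R_n)$ of Hermitian matrices. Tuples form a real inner product space, with
\[
\ip RT=\E_i\operatorname{Re}\Tr(\rho R_iT_i),\qquad\|R\|^2=\ip RR.
\]
Note that $\|R\|\leq\max_i\|R_i\|_\infty$. We call $T$ \emph{compatible} if it consists of the marginals $T_i=\sum_yy_iQ_y$ of a POVM $\{Q_y\}_{y\in\pmo^n}$.

The \emph{tuple of the code} is $L=(\Gamma(D_1),\ldots,\Gamma(D_n))$. By \eqref{eq:gamma} we have $\ip RL=\E_i\Tr(R_iD_i)$, so
\[
\lambda=\max\{\ip RL:\|R_i\|_\infty\leq1\text{ for all }i\}=\E_i\|D_i\|_1,\qquad
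\mu=\max\{\ip TL:T\text{ compatible}\}.
\]

\subsection{Two scalar functions}

The function $C$ satisfies
\begin{equation}\label{eq:C}
(\ln2)\,C(t)=\int_0^t\artanh s\,ds=\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)}.
\end{equation}
Define a continuous function $b:[0,1]\to[0,1]$ by $b(0)=0$, $b(1)=1$, and
\[
b\big(\sqrt{1-r^2}\big)=\frac{r}{\artanh r}\qquad(0<r<1).
\]

\begin{fact}\label{fact:b}
The function $b$ is increasing and concave. For $v,w>0$,
\[
\frac{v-w}{\ln v-\ln w}=\frac{v+w}{2}\;b\Big(\frac{2\sqrt{vw}}{v+w}\Big),
\]
where the left-hand side means $v$ if $v=w$.
\end{fact}

\begin{proof}
We have $b(1/\cosh u)=(\tanh u)/u$, which gives the identity on putting $v/w=e^{2u}$. For $u>0$, the slope of $b$ at $1/\cosh u$ is
\[
\frac{\sinh2u-2u}{2u^2\sinh u}>0.
\]
Numerator and denominator are series in $u^{2k+1}$, $k\geq1$, with positive coefficients. The ratio of corresponding coefficients is $4^k/(2k(2k+1))$, which increases with $k$. Hence the slope increases with $u$, and so decreases with the argument $1/\cosh u$.
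\end{proof}

\section{Using repeated measurements to improve the joint bias}\label{sec:repeat}

We associate with a code the matrix
\[
W=2^{-n/2}\sum_x\ket x\otimes\sqrt{\rho_x}.
\]
It satisfies $W^\dagger W=\rho$ and $W^\dagger(Z_i\otimes I)W=D_i$. The isometry $W\rho^{-1/2}$ is the coherent PGM, and we call the first $n$ qubits the \emph{record}. Define a linear map $\Psi$ on tuples by
\[
(\Psi T)_i=\Gamma\big(W^\dagger(X_i\otimes T_i)W\big)=\Gamma\big(\E_x[\sqrt{\rho_x}\,T_i\sqrt{\rho_{x^i}}]\big).
\]
By \eqref{eq:gamma}, $\ip R{\Psi T}=\E_{x,i}\Tr(R_i\sqrt{\rho_x}\,T_i\sqrt{\rho_{x^i}})$. Exchanging $x$ and $x^i$ shows that $\Psi$ is self-adjoint. For each $x,i$, take spectral decompositions $\rho_x=\sum_ep_e\ket e\bra e$ and $\rho_{x^i}=\sum_fq_f\ket f\bra f$. Then
\begin{equation}\label{eq:means}
\ip R{\Psi R}=\E_{x,i}\sum_{e,f}\sqrt{p_eq_f}\,|\bra eR_i\ket f|^2,\qquad
\|R\|^2=\E_{x,i}\sum_{e,f}\frac{p_e+q_f}{2}\,|\bra eR_i\ket f|^2.
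\end{equation}
So the eigenvalues of $\Psi$ lie in $[0,1]$. Informally, $\ip R{\Psi R}$ says how much of $R$ survives the writing of the record.

The next lemma combines the record with a further guess $z$ for the string. The point is to obtain $z$ \emph{first}, and let $z_i$ choose the basis in which the $i$th record qubit is measured.

\begin{lemma}\label{lem:step}
Let $\{Q_z\}_{z\in\pmo^n}$ be a POVM with marginals $T$, and let $c,d\geq0$ with $c^2+d^2=1$. Put
\[
P_{y|z}=\bigotimes_{i=1}^n\frac{I+y_i(cZ+dz_iX)}{2},\qquad\sigma_{y,z}=W^\dagger(P_{y|z}\otimes Q_z)W.
\]
Then $\{\sigma_{y,z}\}$ is a decomposition of $\rho$, and $\sum_{y,z}y_i\Gamma(\sigma_{y,z})=cL_i+d(\Psi T)_i$. In particular, $cL+d\,\Psi T$ is compatible.
\end{lemma}

\begin{proof}
Since $(cZ\pm dX)^2=I$, the matrices $P_{y|z}\otimes Q_z$ form a POVM. So the $\sigma_{y,z}$ are positive semidefinite and sum to $W^\dagger W=\rho$. Moreover,
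\[
\sum_{y,z}y_iP_{y|z}\otimes Q_z=c\,Z_i\otimes I+d\,X_i\otimes T_i.
\]
Now apply $\Gamma(W^\dagger\cdot W)$ to both sides.
\end{proof}

Iterating this step gives a refinement of the inequality $\mu\geq\lambda^2$.

\begin{lemma}\label{lem:joint}
Every tuple with $\|R\|\leq1$ satisfies $\ip RL^2\leq\mu\sqrt{1-\ip R{\Psi R}^2}$.
\end{lemma}

\begin{proof}
We claim that $\sum_{t=0}^Kc_t\Psi^tL$ is compatible whenever $c_t\geq0$ and $\sum_tc_t^2=1$. If $c_0=1$, this is Lemma~\ref{lem:step} with $d=0$. Otherwise use that lemma with $c=c_0$ and $T=\sum_{t\geq1}(c_t/d)\Psi^{t-1}L$, which is compatible by induction on $K$.

It follows that $\mu\geq\sum_tc_t\ip L{\Psi^tL}$. Optimizing the $c_t$ and letting $K\to\infty$ gives
\[
\mu^2\geq\sum_{t\geq0}\ip L{\Psi^tL}^2.
\]
Take an orthonormal eigenbasis of $\Psi$, with eigenvalues $\psi_j$, in which $L$ and $R$ have coordinates $l_j$ and $r_j$. Since the series converges, $l_j=0$ whenever $\psi_j=1$. Summing over the remaining indices, the series equals $\sum_{j,k}l_j^2l_k^2/(1-\psi_j\psi_k)$. By Cauchy--Schwarz,
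\[
\ip RL^2=\sum_{j,k}l_jl_kr_jr_k\leq\mu\,\Big(\sum_{j,k}r_j^2r_k^2(1-\psi_j\psi_k)\Big)^{1/2}\leq\mu\sqrt{\|R\|^4-\ip R{\Psi R}^2}.\qedhere
\]
\end{proof}

For the 2-to-1 code and $R=(Z,X)$, we have $\ip R{\Psi R}=0$, and the lemma gives $\mu\geq\lambda^2$. For the classical code $\rho_x=\bigotimes_i(I+\lambda x_iZ)/2$ and $R_i=Z_i$, we have $\ip R{\Psi R}=\sqrt{1-\lambda^2}$, and it gives $\mu\geq\lambda$. Both conclusions are exact.

\section{Lower bound for the Holevo information}\label{sec:lb}

For $s\in[0,1]$, let $\rho^s_x$ be the state obtained by flipping each bit of $x$ independently with probability $(1-s)/2$ before encoding it. This noisy code has average state $\rho$, tuple $sL$, and hence joint bias $s\mu$. Let $\Psi_s$ be its map from Section~\ref{sec:repeat}, and let
\[
F(s)=\frac1n\big(\E_x\Tr(\rho_x^s\ln\rho_x^s)-\Tr(\rho\ln\rho)\big).
\]
The function $F$ is continuous, with $F(0)=0$ and $F(1)=(\ln2)\chi/n$. It is smooth on $(0,1)$, because $\rho^s_x\geq(1-s)^n\rho$ is invertible there.

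Noise multiplies the degree-$k$ part of the multilinear expansion of $x\mapsto\rho_x$ by $s^k$. Therefore $s\frac{d}{ds}\rho_x^s=\frac12\sum_i(\rho_x^s-\rho^s_{x^i})$. Differentiating $F$, and symmetrizing over $x$ and $x^i$, gives
\begin{align}
sF'(s)&=\frac14\,\E_{x,i}\Tr\big[(\rho^s_x-\rho^s_{x^i})(\ln\rho^s_x-\ln\rho^s_{x^i})\big]\nonumber\\
&=\frac14\,\E_{x,i}\sum_{e,f}(p_e-q_f)(\ln p_e-\ln q_f)\,|\langle e|f\rangle|^2,\label{eq:debruijn}
\end{align}
where the spectral decompositions are now those of $\rho^s_x$ and $\rho^s_{x^i}$.

Here is the other half of the dichotomy: if a good decoder does not survive the record, then information grows quickly with $s$.

\begin{lemma}\label{lem:entropy}
For $0<s<1$ and $\|R\|\leq1$, we have $s\ip RL^2\leq F'(s)\;b\big(\ip R{\Psi_sR}\big)$.
\end{lemma}

\begin{proof}
In the same eigenbases,
\[
s\ip RL=\frac12\,\E_{x,i}\,x_i\Tr\big(R_i(\rho^s_x-\rho^s_{x^i})\big)=\frac12\,\E_{x,i}\,x_i\sum_{e,f}(p_e-q_f)\langle e|f\rangle\bra fR_i\ket e.
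\]
Cauchy--Schwarz and \eqref{eq:debruijn} give
\[
s^2\ip RL^2\leq sF'(s)\cdot\E_{x,i}\sum_{e,f}\frac{p_e-q_f}{\ln p_e-\ln q_f}\,|\bra eR_i\ket f|^2.
\]
By Fact~\ref{fact:b}, the last factor is a weighted sum of the values $b\big(2\sqrt{p_eq_f}/(p_e+q_f)\big)$. By \eqref{eq:means}, the total weight is $\|R\|^2\leq1$, and the weighted sum of the arguments is $\ip R{\Psi_sR}$. Put any missing weight on the argument 0, where $b$ vanishes. Jensen's inequality then bounds this factor by $b(\ip R{\Psi_sR})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly $\mu\leq\lambda$. Let $R$ consist of optimal separate decoders, so $\|R\|\leq1$ and $\ip RL=\lambda$. Lemma~\ref{lem:joint} gives $\lambda^2\leq\mu$. Put $r=\lambda^2/\mu$. Applied to the noisy code, the same lemma says that $s^2\lambda^2\leq s\mu\sqrt{1-\ip R{\Psi_sR}^2}$, that is,
\[
\ip R{\Psi_sR}\leq\sqrt{1-s^2r^2}.
\]
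Since $b$ is increasing, Lemma~\ref{lem:entropy} yields
\[
F'(s)\geq s\lambda^2\,\frac{\artanh(sr)}{sr}=\mu\artanh(sr).
\]
Integrating over $s\in(0,1)$ and using \eqref{eq:C} gives $\chi/n\geq(\mu/r)\,C(r)$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Let $\theta=2p-1\leq\lambda$. We have $\delta\geq0$ by Nayak's bound, so we may assume $\mu<\theta$. Expand \eqref{eq:main} using \eqref{eq:C}:
\[
(\ln2)\frac mn\geq\sum_{k\geq1}\frac{\lambda^{2k}(\lambda/\mu)^{2k-2}}{2k(2k-1)}\geq(\ln2)\,C(\theta)+\frac{\theta^4}{12}\Big(\frac{\theta^2}{\mu^2}-1\Big).
\]
Here we replaced $\lambda$ by $\theta$, and then $\theta/\mu$ by 1 in all terms except $k=2$. Hence
\[
\mu\geq\theta\Big(1+\frac{12\delta\ln2}{\theta^4}\Big)^{-1/2}\geq\theta-\frac{6\delta\ln2}{\theta^3}.
\]
The best measurement has expected Hamming distance $(1-\mu)n/2$.
\end{proof}

\section{Codes that attain the lower bound}\label{sec:tight}

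On $m$ qubits there are $2m$ pairwise anticommuting Hermitian unitaries, called Majorana operators. The products of subsets of them form an orthogonal basis of all matrices; in particular, nonempty products are traceless. For $k=r=1$, the construction below is essentially the code from anticommuting observables in~\cite{CKKS}. We use a tight frame to reach all ratios $k/n$.

\begin{proof}[Proof of Theorem~\ref{th:tight}]
Let $m=\lceil(n+k)/2\rceil$ and $\kappa=\sqrt{k/n}$. Take distinct Majorana operators $\alpha_1,\ldots,\alpha_k,\beta_1,\ldots,\beta_n$. By the Schur--Horn theorem there is a real rank-$k$ projection with constant diagonal $k/n$. Write it as $UU^T$, where $U$ is $n\times k$, with orthonormal columns and rows of length $\kappa$. Define
\[
B_j(x)=\sum_ix_iU_{ij}\beta_i,\qquad S_j(x)=\im\,\alpha_jB_j(x),\qquad R_i=\frac{\im}{\kappa}\sum_jU_{ij}\alpha_j\beta_i.
\]
These are all Hermitian unitaries. For each $x$, the $B_j(x)$ anticommute, because their coefficient vectors are orthonormal. Hence the $S_j(x)$ commute, and we can define the state
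\[
\rho_x=2^{-m}\prod_{j=1}^k\big(I+rS_j(x)\big).
\]
A product of $t$ distinct $B_j(x)$ equals its antisymmetrization, so all its terms with a repeated $\beta_i$ cancel. It is therefore homogeneous and multilinear of degree $t$ in $x$. Since $\sum_jS_j(x)=\kappa\sum_ix_iR_i$, we get
\[
\rho_x=2^{-m}\Big(I+r\kappa\sum_ix_iR_i+\cdots\Big),
\]
where each omitted term has at least two distinct $\alpha$'s and is multilinear of degree at least 2 in $x$. Consequently $\Tr(R_i\rho_x)=r\kappa x_i$ for every $x$ and $i$. Also $\rho=I/2^m$ and $D_i=r\kappa R_i/2^m$. So this is a QRAC with $2p-1=\lambda=r\kappa$.

The $2^k$ joint eigenspaces of the $S_j(x)$ have equal dimension, since nonempty products of the $S_j(x)$ are traceless. Thus $S(\rho_x)=m-kC(r)$ and $\chi=kC(r)$. Finally, the bias of a POVM $\{Q_y\}$ is
\[
\frac1n\sum_y\Tr\Big(Q_y\sum_iy_iD_i\Big)=\frac{r}{n2^m}\sum_y\Tr\Big(Q_y\sum_jS_j(y)\Big)\leq\frac{rk}{n},
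\]
with equality for the POVM $Q_y=2^{-n}\prod_j(I+S_j(y))$.
\end{proof}

The case $r=1$ also shows the limits of Corollary~\ref{cor:rigid}. Fix $\theta=2p-1\in(0,1)$ with $\theta^2$ rational.

First, the loss can be linear in $\delta$. Store a $\delta$-fraction of the bits in a code from Theorem~\ref{th:tight} with $\lambda=\theta$ and $\mu=\theta^2$, and the rest in the classical code of~\cite{ANTV}. This takes at most $(1-H(p)+\delta+o(1))n$ qubits. The classical part has bias at most $\theta+o(1)$, by Nayak's bound. Neither part helps in decoding the other, since they are independent. So every measurement errs on an expected fraction at least $1-p+\delta\theta(1-\theta)/2-o(1)$ of the bits.

Second, the corollary has no worst-case version. Fix one code with $\lambda=\theta$ and $\mu=\theta^2$ from Theorem~\ref{th:tight}, on $n_0$ bits, and let $n$ be a large multiple of $n_0$. If $x$ consists of repetitions of one $n_0$-bit block, encode that block with the fixed code. Otherwise use the classical code, and add a flag to say which case applies. The length is $(1-H(p))n+O(\log n)$. Yet a random block of the output of any measurement is a joint guess for the fixed code. So for some repeated string $x$, the expected Hamming distance is at least $(1-\theta^2)n/2=2p(1-p)n$.

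\section{A threshold for codes with small bias}\label{sec:small}

\subsection{Short codes lose only a constant factor}

To exploit the number of qubits, we consider \emph{all} codes on $n$ bits with the same average state $\rho$. Each of them has $\chi\leq m$. We will show that if $\mu\ll\lambda$, then one of them has Holevo information almost $\lambda^2n$ or more.

Define the \emph{predictability} of a tuple by
\[
\pred(R)=\sup\;\E_i\sum_wt_i(w)\Tr(R_i\sigma_w).
\]
The supremum is over decompositions $\{\sigma_w\}$ of $\rho$ and real numbers with $\E_i\sum_wt_i(w)^2\Tr\sigma_w\leq1$. This is a seminorm. By Cauchy--Schwarz (omitting any zero $\sigma_w$),
\begin{equation}\label{eq:pred}
\pred(R)^2=\sup_{\{\sigma_w\}}\;\E_i\sum_w\frac{(\Tr R_i\sigma_w)^2}{\Tr\sigma_w}\leq\|R\|^2.
\end{equation}

\begin{lemma}\label{lem:contract}
The map $\Psi$ of any code with average state $\rho$ satisfies $\pred(\Psi R)\leq\pred(R)$.
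\end{lemma}

\begin{proof}
Take $\sigma_w$ and $t_i(w)$ as in the definition, and put $Q_w=\Gamma(\sigma_w)$. For $v\in\pmo^n$, let $P_v=\bigotimes_i(I+v_iX)/2$. The matrices $\sigma'_{v,w}=W^\dagger(P_v\otimes Q_w)W$ form a decomposition of $\rho$, and
\[
\Tr\big((\Psi R)_i\sigma_w\big)=\E_x\Tr\big(\sqrt{\rho_x}R_i\sqrt{\rho_{x^i}}\,Q_w\big)=\sum_vv_i\Tr(R_i\sigma'_{v,w}).
\]
Also $\sum_v\Tr\sigma'_{v,w}=\Tr(\rho Q_w)=\Tr\sigma_w$. So the numbers $v_it_i(w)$ are admissible for $\{\sigma'_{v,w}\}$, and they achieve for $R$ the value that the $t_i(w)$ achieve for $\Psi R$.
\end{proof}

A strongly obfuscated code has a good decoder that is unpredictable, provided we only constrain the norm $\|R\|$. We find it by an energy-decrement argument, as in the proofs of weak regularity lemmas.

\begin{lemma}\label{lem:regular}
For every code and $\eta>0$, there is a tuple $R$ with $\|R\|\leq1$, $\pred(R)\leq\eta$, and $\ip RL\geq\lambda-e^{1/\eta^2}\mu$.
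\end{lemma}

\begin{proof}
Start with optimal separate decoders $R$ and with $M=1$. We maintain $\|R_i\|_\infty\leq M$ for all $i$. Suppose $\pred(R)>\eta$. By \eqref{eq:pred}, some decomposition has
\[
h:=\E_i\sum_w|\Tr R_i\sigma_w|>\eta^2/M.
\]
Let $T_i=\sum_w\operatorname{sign}(\Tr R_i\sigma_w)\,\Gamma(\sigma_w)$, with $\operatorname{sign}(0)=1$. Then $T$ is compatible, $\|T_i\|_\infty\leq1$, and $\ip RT=h$. Replace $R$ by $R-hT$ and $M$ by $M+h$. This lowers $\ip RL$ by at most $h\mu$, and lowers $\|R\|^2$ by at least
\[
h^2>\eta^2h/M\geq\eta^2\ln\frac{M+h}{M}.
\]
Since initially $\|R\|^2\leq1$, we always have $M\leq e^{1/\eta^2}$. Each step has $h>\eta^2e^{-1/\eta^2}$, so the process stops. The total loss in $\ip RL$ is at most $(M-1)\mu$.
\end{proof}

Next we use Lemma~\ref{lem:step} to build a new \emph{code}. Its label $y$ need not be uniformly distributed, but correcting this has little effect on an unpredictable decoder.

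\begin{lemma}\label{lem:amplify}
Consider a code with average state $\rho$, with $L,\Psi_s,F$ as before. For $0<s<1$, there is a code with average state $\rho$ whose tuple $L'$ satisfies, for every $R$,
\[
\ip R{L'}\geq s^2\ip RL+\sqrt{1-s^2}\,\ip R{\Psi_sL}-\frac{4\sqrt{F'(s)}}{s^2}\pred(R).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} to the noisy code $\rho^s_x$, with $c=s$, $d=\sqrt{1-s^2}$, and the POVM $Q_z=\Gamma(2^{-n}\rho_z)$, whose marginals are $L$. The resulting decomposition satisfies
\begin{equation}\label{eq:beforefix}
\E_i\sum_{y,z}y_i\Tr(R_i\sigma_{y,z})=s^2\ip RL+d\ip R{\Psi_sL}.
\end{equation}
Let $(y,z)$ have distribution $\Tr\sigma_{y,z}$. We can sample it from the density matrix $WW^\dagger$ of the noisy code: measure $\{Q_z\}$ on the second register, and then measure the record qubits in order. The second register has reduced state $\rho$, so $z$ is uniform.

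Let $\omega_i$ be the state of record qubit $i$ given $z,y_1,\ldots,y_{i-1}$. The corresponding conditional mean of $y_i$ is $u_i=\Tr(\omega_i(sZ+dz_iX))$. If $\omega_i$ were the $+1$ eigenstate of $X$, this mean would be $dz_i$. Comparing Bloch vectors gives $(u_i-dz_i)^2\leq2-2\Tr(X\omega_i)$. The average of $\omega_i$ is the reduced state of $WW^\dagger$ on that qubit. Therefore
\begin{equation}\label{eq:deviation}
\E_{i,y,z}(u_i-dz_i)^2\leq\E_{x,i}\big\|\sqrt{\rho_x^s}-\sqrt{\rho^s_{x^i}}\big\|_2^2\leq sF'(s)\leq F'(s).
\end{equation}
The middle step uses \eqref{eq:debruijn} and the scalar inequality $(\sqrt v-\sqrt w)^2\leq\frac14(v-w)(\ln v-\ln w)$.

We now change $y$ into a string $y'$, using an independent coin for each bit. If $u_i>dz_i$ and $y_i=1$, flip $y_i$ with probability $(u_i-dz_i)/(1+u_i)$. If $u_i<dz_i$ and $y_i=-1$, flip it with probability $(dz_i-u_i)/(1-u_i)$. Given $z$ and all earlier bits of $y$ and $y'$, the mean of $y'_i$ is now exactly $dz_i$. So given $z$, the bits of $y'$ are independent with means $dz_i$. Since $z$ is uniform, $y'$ is uniform too. Thus
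\[
\rho'_x=2^n\sum_{y,z}\Pr[y'=x\mid y,z]\,\sigma_{y,z}
\]
is a code with average state $\rho$.

The quantity $\ip R{L'}$ is the left-hand side of \eqref{eq:beforefix} with $y_i$ replaced by $\E[y'_i\mid y,z]$. Each flip probability is at most $|u_i-dz_i|/(1-d)$, and $1-d\geq s^2/2$. So this replacement changes $y_i$ by at most $4|u_i-dz_i|/s^2$. The lemma follows from \eqref{eq:deviation} and the definition of $\pred$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(a)]
Let $\gamma\in(0,1/4]$, to be chosen at the end as a function of $\varepsilon$ alone. Set
\[
K=\lceil\gamma^{-2}\rceil,\qquad\eta_0=\gamma2^{-K},\qquad c_\varepsilon=\gamma e^{-1/\eta_0^2}.
\]
Suppose that some code has $m\leq(1-\varepsilon)\lambda^2n$ and $\mu<c_\varepsilon\lambda$. From now on, $\rho$ and $\lambda$ denote its average state and separate bias.

\medskip\noindent\emph{Choosing an extremal code.}
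Let $\Lambda(\eta)$ be the maximum of $\ip RL$ over all codes on $n$ bits with average state $\rho$, and all $R$ with $\|R\|\leq1$ and $\pred(R)\leq\eta$. The maximum exists by compactness. Lemma~\ref{lem:regular} gives $\Lambda(\eta_0)\geq(1-\gamma)\lambda\geq\frac34\lambda$.

In the other direction, integrating Lemma~\ref{lem:entropy} with $b\leq1$ gives $\ip RL^2/2\leq F(1)\leq(\ln2)m/n$. Hence $\Lambda(\eta)\leq\sqrt{2\ln2}\,\lambda<\frac32\lambda$ for all $\eta$. Since $(1+\gamma^2)^K\geq2$, some $\eta=2^j\eta_0$ with $0\leq j<K$ satisfies
\[
\Lambda(2\eta)\leq(1+\gamma^2)\Lambda(\eta).
\]
Note that $\eta\leq\gamma$. Fix a code and a tuple $R$ attaining $\Lambda:=\Lambda(\eta)\geq(1-\gamma)\lambda$, and let $L,\Psi_s,F$ belong to this code. For $0<s<1$, write
\[
d=\sqrt{1-s^2},\qquad a=\ip R{\Psi_sR},\qquad g=\ip R{\Psi_sL}/\Lambda,\qquad G(s)=F'(s)/\Lambda^2.
\]

\medskip\noindent\emph{Varying the decoder.}
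We have $\|R-\gamma\Psi_sR\|^2\leq1-2\gamma a+\gamma^2\leq N^2$, where $N=1-\gamma a+\gamma^2/2\geq3/4$. So the tuple $(R-\gamma\Psi_sR)/N$ has norm at most 1. By Lemma~\ref{lem:contract}, its predictability is at most $(1+\gamma)\eta/N\leq2\eta$. Its inner product with $L$ is therefore at most $\Lambda(2\eta)$, which gives
\[
1-\gamma g\leq N(1+\gamma^2)\leq1-\gamma a+2\gamma^2.
\]
Thus $a\leq g+2\gamma$.

\medskip\noindent\emph{Varying the code.}
The code from Lemma~\ref{lem:amplify} has $\ip R{L'}\leq\Lambda$, by maximality. Dividing by $\Lambda$ gives $1\geq s^2+dg-4\gamma\sqrt{G(s)}/s^2$. Together with the previous step, this yields
\begin{equation}\label{eq:a}
a\leq d+2\gamma+\frac{4\gamma\sqrt{G(s)}}{s^2d}.
\end{equation}

\medskip\noindent\emph{Counting information.}
Define
\[
f_\gamma(s)=s\Big/b\Big(\min\Big\{1,\;d+2\gamma+\frac{4\gamma\sqrt{\artanh s}}{s^2d}\Big\}\Big).
\]
As $\gamma$ decreases to 0, this increases to $s/b(d)=\artanh s$. We claim that $G(s)\geq f_\gamma(s)$. This is immediate if $G(s)\geq\artanh s$. Otherwise it follows from \eqref{eq:a} and Lemma~\ref{lem:entropy}, which says that $s\leq G(s)\,b(a)$. Hence
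\[
(\ln2)\frac mn\geq F(1)\geq(1-\gamma)^2\lambda^2\int_0^1f_\gamma(s)\,ds.
\]
The integral depends only on $\gamma$. By monotone convergence it tends to $\int_0^1\artanh s\,ds=\ln2$ as $\gamma\to0$. For $\gamma$ small enough in terms of $\varepsilon$, we obtain $m>(1-\varepsilon)\lambda^2n$, a contradiction.
\end{proof}

\subsection{Somewhat longer codes can lose quadratically}

Here we encode $x$ in the top eigenspace of a free-fermion Hamiltonian whose couplings are the bits of $x$ (the quadratic Sachdev--Ye--Kitaev model, with sign couplings).

\begin{proof}[Proof of Theorem~\ref{th:threshold}(b)]
Let $\alpha_1,\ldots,\alpha_{2m}$ be the Majorana operators on $m$ qubits. Index $n=\binom{2m}{2}$ bits by pairs $j<k$, and put
\[
R_{jk}=\im\,\alpha_j\alpha_k,\qquad H_x=\sum_{j<k}x_{jk}R_{jk}.
\]
Let $\rho_x$ be the normalized projector onto the top eigenspace of $H_x$.

Let $A$ be the real antisymmetric matrix with entries $x_{jk}$ above the diagonal. Write its eigenvalues as $\pm\im\nu_1,\ldots,\pm\im\nu_m$ with $\nu_t\geq0$, so $\sum_t\nu_t^2=n$. Bringing $A$ into block-diagonal form by an orthogonal matrix shows that the eigenvalues of $H_x$ are the sums $\sum_t\pm\nu_t$. The largest is $\sum_t\nu_t\leq\sqrt{mn}$.

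Every signed permutation of the Majorana operators is implemented by a unitary, which permutes the states $\rho_x$ accordingly. Under the sign change $\alpha_j\mapsto\xi_j\alpha_j$, the matrix $D_{jk}$ is multiplied by $\xi_j\xi_k$. Among the products of subsets of Majorana operators, only $\alpha_j\alpha_k$ transforms this way for all $\xi\in\pmo^{2m}$. So $D_{jk}$ is a multiple of $R_{jk}$, and by permutation symmetry all the multiples agree. It follows that
\[
D_{jk}=\lambda R_{jk}/2^m,\qquad\lambda=\frac1n\,\E_x\sum_t\nu_t.
\]

The Hermitian matrix $\im A$ has independent, identically distributed entries of mean 0 and variance 1 above the diagonal. By Wigner's theorem~\cite[Theorem~2.5]{BS}, the empirical spectral distribution of $\im A/\sqrt{2m}$ tends to the semicircle law on $[-2,2]$, whose mean absolute value is $8/(3\pi)$. The second moments are at most 1, so the expected mean absolute value converges as well. Therefore
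\[
\lambda=\Big(\frac{8}{3\pi}+o(1)\Big)\sqrt{m/n}.
\]
On the other hand, every POVM $\{Q_y\}$ has bias
\[
\frac{\lambda}{n2^m}\sum_y\Tr(Q_yH_y)\leq\lambda\sqrt{m/n}=\Big(\frac{3\pi}{8}+o(1)\Big)\lambda^2.
\]

It remains to obtain a guarantee for every $x$ and $i$, which we do by the symmetrization in~\cite{ALMO,LdW}. Apply a uniformly random sign mask and cyclic shift to $x$ before encoding. A decoder who knows this choice gets bias exactly $\lambda$ for every $x$ and $i$. By Hoeffding's inequality and a union bound, there is a list of $O(n^3)$ choices whose average gives bias at least $\lambda-1/n$ for every $x$ and $i$. Pick uniformly from this list and append the index, using $O(\log n)=o(m)$ extra qubits. Each value of the index gives a relabeling of the original code, so $\lambda$ and $\mu$ are unchanged.
\end{proof}

\section{Open problem}

Theorems~\ref{th:main} and~\ref{th:tight} determine the price of obfuscation in Holevo information. We have not determined its exact price in qubits, and Theorem~\ref{th:threshold} shows that the two are different. The simplest open case is that of small bias. Let $\tau$ be the infimum of $\liminf m/(\lambda^2n)$ over all sequences of codes with $\mu/\lambda\to0$. We have shown that
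\[
1\leq\tau\leq\frac{9\pi^2}{64}<1.39.
\]
What is $\tau$? The upper bound exceeds 1 because the numbers $\nu_t$ in the last proof follow a quarter-circle law rather than being all equal. We do not know whether another family of short codes can avoid this loss.

\begin{thebibliography}{99}

\bibitem{ALMO} A.~Ambainis, D.~Leung, L.~Man\v{c}inska, and M.~Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

\bibitem{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. In \emph{Proceedings of 31st ACM STOC}, pages 376--383, 1999.

\bibitem{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, 43:2097--2106, 2002.

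\bibitem{CHT} C.~Carmeli, T.~Heinosaari, and A.~Toigo. Quantum random access codes and incompatibility of measurements. arXiv:1911.04360, 2019.

\bibitem{CKKS} A.~Chailloux, I.~Kerenidis, S.~Kundu, and J.~Sikora. Optimal bounds for parity-oblivious random access codes. arXiv:1404.5153, 2014.

\bibitem{Dolinar} S.~Dolinar. An optimum receiver for the binary coherent state quantum channel. \emph{MIT Research Laboratory of Electronics Quarterly Progress Report}, 111:115--120, 1973.

\bibitem{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem{JHL} F.~G. Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem{LdW} H.-H. Lin and R.~de Wolf. Getting almost all the bits from a quantum random access code. arXiv:2506.01903, 2025.

\bibitem{Liu} K.~Liu. Readout locality and storage thresholds for the square-root bound in quantum random access codes. arXiv:2607.15617, 2026.

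\bibitem{MS} L.~Man\v{c}inska and S.~Storgaard. The geometry of Bloch space in the context of quantum random access codes. \emph{Quantum Information Processing}, 21:143, 2022.

\bibitem{Nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proceedings of 40th IEEE FOCS}, pages 369--376, 1999.

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Annals of Statistics}, 37:1040--1057, 2009.

\bibitem{Renes} J.~M. Renes. Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations. \emph{Physical Review A}, 96:042328, 2017.

\bibitem{Suzuki} T.~Suzuki. Exact rigidity of optimal $(n,n-1)$ quantum random access codes. arXiv:2612.05055, 2026.

\bibitem{TJ} S.~Tan and S.~A. Jafar. Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414, 2026.

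\end{thebibliography}

\end{document}
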